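# The law of the iterated logarithm for the multivariate kernel mode estimator with large, critical and small bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta_n$ be the kernel estimator, with bandwidth $h_n$, of the mode $\theta$ of a density on $\mathbb R^d$. Mokkadem and Pelletier found the almost sure limit set of $\theta_n-\theta$, suitably normalized, when $nh_n^{d+4}/\ln n\to\infty$. We determine the exact rate and the limit set for regular bandwidths down to the consistency condition $nh_n^d/\ln n\to\infty$. The known ellipsoid persists as long as $nh_n^{d+4}/\ln\ln n\to\infty$. When this ratio has a finite positive limit, the limit set is a convex body, which we describe. When it tends to zero, a different rate and a different ellipsoid appear. This last case includes the usual bandwidth $n^{-1/(d+4)}$, and we prove it also for degenerate and nonsmooth modes, in every dimension.

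**Mathematics Subject Classification.** 62G05, 62G20, 60F15, 60G70.

*Keywords and phrases:* Mode, kernel estimator, law of the iterated logarithm, small bandwidth, degenerate mode.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R^d$ which attains its maximum at a single point $\theta$. Given a kernel $K$ and bandwidths $h_n\to0$, put
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$
and let $\theta_n$ be any measurable maximizer of $f_n$.

This estimator goes back to Parzen [15], and its limit distribution was studied further by Eddy [9] and Romano [17]. Upper bounds on its rate of convergence are given by Vieu [19], Leclerc and Pierre-Loti-Viaud [12] and Shi *et al.* [18]. The exact almost sure behaviour was obtained by Mokkadem and Pelletier [13]. Write
$$H=-D^2f(\theta),\qquad G=\int\nabla K\,\nabla K^\top,\qquad \sigma^2=f(\theta)\int K^2,$$
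and suppose that $H$ is nonsingular. When the bias is negligible, Theorem 2.4 of [13] says that the almost sure limit set of $\sqrt{nh_n^{d+2}/(2\ln\ln n)}\,(\theta_n-\theta)$ is
$$\mathcal E=\{\nu\in\mathbb R^d:\ \nu^\top HG^{-1}H\nu\le f(\theta)\}.$$
The proof linearizes the equation $\nabla f_n(\theta_n)=0$. It uses the uniform convergence of $D^2f_n$, and hence the condition $nh_n^{d+4}/\ln n\to\infty$. The semirecursive analogue of Mokkadem *et al.* [14] has a similar restriction.

For $h_n=n^{-a}$ the exact rate is thus known when $a<1/(d+4)$, whereas $\theta_n$ is strongly consistent for all $0<a<1/d$. The missing range contains $a=1/(d+4)$. This is the standard choice in density estimation, and it is also the scale that gives the minimax rate for a quadratic peak (see Arias-Castro *et al.* [3]). The only almost sure results we know in this range are upper bounds. Arguments based on the uniform deviation of $f_n$, as in Abraham *et al.* [1] and Herrmann and Ziegler [11], give the order $(\ln n/(nh_n^d))^{1/4}$.

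Our purpose is to fill this gap. We show that the behaviour of $\theta_n$ is decided by the limit of $nh_n^{d+4}/\ln\ln n$. If it is infinite, the limit set is still $\mathcal E$. If it is finite and positive, $(\theta_n-\theta)/h_n$ clusters on a convex body. If it is zero, the estimator selects one among many competing peaks of $f_n$, and the limit set is a sublevel set of $\nu^\top H\nu$, in which $G$ plays no role. In particular, the exact almost sure order of $\theta_n-\theta$ is
$$n^{-1/(d+4)}(\ln\ln n)^{1/4}\quad\text{if } a=\frac1{d+4},\qquad\qquad \frac{(\ln\ln n)^{1/2}}{(nh_n^d\ln n)^{1/4}}\quad\text{if }\frac1{d+4}<a<\frac1d .$$

The proof for small bandwidths uses no derivative of $f$. It applies whenever $f(\theta)-f(\theta+x)$ is equivalent to a positive quasi-homogeneous function, such as $x_1^2+x_2^4$ or $|x|^{1/2}$. For such modes and bandwidths it gives the exact strong rate in the degenerate multivariate case, which was left open in [13].

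For large and critical bandwidths we use a functional law for the local empirical process, of the kind proved by Deheuvels and Mason [5], Einmahl and Mason [10] and Arcones [2]. The idea of passing such a law through an argmax appears in the work of Dümbgen *et al.* [8] on Grenander's estimator. For small bandwidths the functional law is not precise enough. We then combine exponential tilting, as in Bahadur and Ranga Rao [4], with a discretization and a second moment argument in the spirit of Pickands [16].

Section 2 contains the statements and Section 3 their proofs.

## 2. Assumptions and results

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $L^2(\mathbb R^d)$, and $\ln_+=\max(\ln,0)$. A random sequence *clusters on* a set $\mathcal C$ if, with probability one, it is relatively compact and its set of limit points is exactly $\mathcal C$.

The following conditions are used throughout.

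**(A1)** $K$ is Lipschitz, $\int K=1$, and there is $M>0$ such that $K(x)=0$ for $|x|\ge M$.

**(A2)** i) $h_n\to0$ and $nh_n^d/\ln n\to\infty$;
ii) $\sup_n n\,|\ln(h_{n+1}/h_n)|<\infty$.

**(A3)** $f$ is uniformly continuous, and $f(x)<f(\theta)$ for $x\neq\theta$.

For a nondegenerate mode we add:

**(A4)** i) $f$ is of class $C^2$ near $\theta$, and $H$ is positive definite;
ii) $\int yK(y)\,dy=0$.

**Remarks.**

1) The kernel may take negative values.

2) All these conditions except (A2) ii) follow from those of Theorem 2.4 in [13]. Condition (A2) ii) is not listed there, and we need it to compare neighbouring sample sizes. It holds whenever $h_n$ is nonincreasing and $nh_n^d$ is nondecreasing.

3) Under (A1–A4), the function $\mathrm Ef_n$ has a unique maximizer $\bar\theta_n$ for large $n$, and $\bar\theta_n-\theta=o(h_n)$ (see Section 3.3).

For $\kappa>0$, let $\mathcal C_\kappa$ be the set of $z\in\mathbb R^d$ for which there exists $\alpha\in\mathbb B$ with
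$$\kappa\big[(K*\alpha)(y)-(K*\alpha)(0)\big]\le y^\top Hz+\tfrac12y^\top Hy\qquad\text{for all }y\in\mathbb R^d. \tag{1}$$
Given a sequence $\ell_n\ge0$, set
$$\Lambda_n=\ln\ln n+\ln(1+\ell_n),\qquad \delta_n=\sigma\sqrt{\frac2{nh_n^d}}\;\Big(\sqrt{\ell_n+\Lambda_n}-\sqrt{\ell_n}\Big). \tag{2}$$

**Theorem 2.1** (Law of the iterated logarithm in the three regimes). *Assume (A1–A4).*

*i) If $nh_n^{d+4}/\ln\ln n\to\infty$ and $K$ has a Lipschitz gradient, then*
$$\sqrt{\frac{nh_n^{d+2}}{2\ln\ln n}}\;(\theta_n-\bar\theta_n)\quad\text{clusters on}\quad\mathcal E .$$

*ii) If $nh_n^{d+4}/\ln\ln n\to c^*\in(0,\infty)$, then*
$$\frac{\theta_n-\theta}{h_n}\quad\text{clusters on}\quad\mathcal C_\kappa,\qquad\kappa=\sqrt{2f(\theta)/c^*}.$$
*The set $\mathcal C_\kappa$ is a compact convex neighbourhood of the origin.*

*iii) If $nh_n^{d+4}/\ln\ln n\to0$, define $\delta_n$ by (2) with $\ell_n=\frac d4\ln_+\big(1/(nh_n^{d+4})\big)$. Then*
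$$\frac{\theta_n-\theta}{\sqrt{\delta_n}}\quad\text{clusters on}\quad\{\nu:\ \nu^\top H\nu\le2\}.$$

For bandwidths satisfying (A2) ii), Part i) contains the three cases of Theorem 2.4 in [13]. Indeed, Taylor's formula gives $\bar\theta_n-\theta=(H^{-1}+o(1))\,\mathrm E\nabla f_n(\theta)$. Under the assumptions of [13], with a kernel of order $q$, Lemma 3.2 there states that $h_n^{-q}\mathrm E\nabla f_n(\theta)\to HB_q(\theta)$, where $B_q(\theta)$ is the bias vector of that paper. Hence $h_n^{-q}(\bar\theta_n-\theta)\to B_q(\theta)$.

Parts ii) and iii) concern bandwidths that [13] excludes. For powers of $n$, Part iii) reads as follows.

**Corollary 2.2** (Polynomial bandwidths). *Assume (A1), (A3) and (A4), and let $h_n$ be a constant multiple of $n^{-a}$.*

*i) If $a=1/(d+4)$, then*
$$\Big(\frac{nh_n^d}{\ln\ln n}\Big)^{1/4}(\theta_n-\theta)\quad\text{clusters on}\quad\{\nu:\ \nu^\top H\nu\le2\sqrt2\,\sigma\}.$$

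*ii) If $1/(d+4)<a<1/d$, then*
$$\frac{(nh_n^d\ln n)^{1/4}}{(\ln\ln n)^{1/2}}\,(\theta_n-\theta)\quad\text{clusters on}\quad\Big\{\nu:\ \nu^\top H\nu\le\frac{4\sqrt2\,\sigma}{\sqrt{d\,(a(d+4)-1)}}\Big\}.$$

Informally, $\ell_n$ measures the logarithm of the number of competing peaks. The highest peak is replaced about $1+\ell_n$ times while the sample size doubles, which accounts for the second term of $\Lambda_n$. In Corollary 2.2 ii) this gives $\Lambda_n\sim2\ln\ln n$. A similar doubling occurs in Devroye's law for maximal spacings [7].

We turn to modes which may be degenerate or nonsmooth. For $p_1,\dots,p_d>0$ and $r>0$, put
$$A_r=\operatorname{diag}(r^{1/p_1},\dots,r^{1/p_d}),\qquad p=\min_ip_i,\qquad\beta=\sum_i1/p_i .$$
We replace (A4) by:

**(A'4)** There is a continuous function $Q$ on $\mathbb R^d$, positive away from $0$, such that $Q(A_rx)=rQ(x)$ for all $r$ and $x$, and $f(\theta)-f(\theta+x)\sim Q(x)$ as $x\to0$.

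**Theorem 2.3** (Small bandwidths and a general mode). *Assume (A1–A3) and (A'4). Define $\delta_n$ by (2) with*
$$\ell_n=\ln_+\big((nh_n^d)^{-\beta/2}h_n^{-d}\big),$$
*and suppose that $h_n^p=o(\delta_n)$. Then*
$$A_{\delta_n}^{-1}(\theta_n-\theta)\quad\text{clusters on}\quad\{\nu:\ Q(\nu)\le1\}.$$
*In particular, $\limsup_n\,(f(\theta)-f(\theta_n))/\delta_n=1$ almost surely.*

The theorem applies to $h_n=n^{-a}$ whenever $1/(d+2p)<a<1/d$. The $i$-th coordinate of $\theta_n-\theta$ then has exact almost sure order $\delta_n^{1/p_i}$, with
$$\delta_n\sim\frac{2\sigma\ln\ln n}{\sqrt{(2ad-\beta(1-ad))\,nh_n^d\ln n}} .$$
We do not treat degenerate modes with larger bandwidths.

## 3. Proofs

We take $\theta=0$ and write $f_0=f(0)$ and $\bar f_\eta(x)=\int K(y)f(x-\eta y)\,dy$. The letters $c$ and $C$ denote positive constants which may change from line to line.

### 3.1. Consistency and Poisson embedding

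A uniformly continuous density vanishes at infinity, so $f(x)\to f_0$ forces $x\to0$. Also, $\bar f_\eta\to f$ uniformly as $\eta\to0$.

Take an $h_n^{d+2}$-net of the ball of radius $Mh_n$, of cardinality polynomial in $n$. Apply Bernstein's inequality at $0$ and, conditionally on $X_i$, at the points $X_i+y$ with $i\le n$ and $y$ in the net. For small $\varepsilon$, the probability that $|f_n-f|>\varepsilon$ at one of these points is eventually at most $n^C\exp(-c\varepsilon^2nh_n^d)$, which is summable. Since $f_n$ is $Ch_n^{-d-1}$-Lipschitz, $f_n-f\to0$ a.s. uniformly on $\{0\}\cup\{f_n\ne0\}$. This set contains $\theta_n$, because $\int f_n=1$. Hence $f(\theta_n)\to f_0$, and $\theta_n\to0$ a.s.

Let $N$ be a unit rate Poisson process independent of the sample, and attach the mark $X_i$ to its $i$-th jump. This gives a Poisson process $\Pi$ on $(0,\infty)\times\mathbb R^d$ with intensity $\mu(dr,dy)=f(y)\,dr\,dy$. Define $h(t)$ by linear interpolation of $\ln h_n$, and put
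$$m(t)=th(t)^d,\qquad L(t)=\ln\ln t,\qquad\eta_t=h_{N(t)},\qquad\hat\theta_t=\theta_{N(t)}.$$
We often omit the argument $t$. By (A2) ii), $\ln h$ is a Lipschitz function of $\ln t$. Since $N(t)=t+o(t^{2/3})$ a.s., there is a constant $C_0$ such that, a.s. for large $t$,
$$\Big|\ln\frac{\eta_{t'}}{h(t)}\Big|+\Big|\ln\frac{h(t')}{h(t)}\Big|\le C_0\zeta^2\qquad\text{if }t^{-1/6}\le\zeta\le1,\quad t\le t'\le(1+\zeta^2)t. \tag{3}$$
The process $N$ visits every integer, and each of our normalizations takes equivalent values at $t$ and at $N(t)$. It therefore suffices to prove the theorems for $\hat\theta_t$, with compactness and limit points understood along sequences $t\to\infty$.

For a Lipschitz function $k$ with compact support, set
$$S^k(t,\eta,x)=\int_{(0,t]\times\mathbb R^d}k\Big(\frac{x-y}\eta\Big)\,(\Pi-\mu)(dr,dy).$$
Then
$$\hat\theta_t\ \text{ maximizes }\ x\mapsto t\eta_t^d\,\bar f_{\eta_t}(x)+S^K(t,\eta_t,x). \tag{4}$$
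We shall use the exponential formula
$$\ln\mathrm E\exp\int g\,d(\Pi-\mu)=\int\varphi(g)\,d\mu,\qquad\varphi(z)=e^z-1-z, \tag{5}$$
and the *cells*
$$\Delta_\zeta(t,h,x)=[t,(1+\zeta^2)t]\times[he^{-C_0\zeta^2},he^{C_0\zeta^2}]\times\big(x+[0,\zeta h]^d\big).$$

**Lemma 3.1.** *There are $c,C>0$ such that, for all $t,h>0$, $x\in\mathbb R^d$, $0<\zeta\le1$ and $0\le\lambda\le c$,*
$$\mathrm Ee^{\lambda|S^k(t,h,x)|}\le2e^{C\lambda^2th^d},\qquad \mathrm E\exp\Big(\lambda\sup_{\Delta_\zeta(t,h,x)}|S^k-S^k(t,h,x)|\Big)\le Ce^{C\lambda^2\zeta^2th^d}.$$
*The same bounds hold if $\mu$ is replaced, as intensity and as compensator, by a measure bounded by $2\mu$.*

*Proof.* The first bound follows from (5). For the second, split $S^k(t',\eta,x')-S^k(t,h,x)$ into its integrals over $(0,t]$ and over $(t,t']$, and parametrize $(\eta,x')$ affinely by $q\in[0,1]^{d+1}$. Each piece has the form
$$I_r(q)=\int_{(0,r]\times\mathbb R^d}k_q\,d(\Pi-\mu),\qquad|k_q|\le a,\quad|k_q-k_{q'}|\le a|q-q'|,$$
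where all the $k_q$ vanish outside one set $\Sigma$. For the first piece, $a=C\zeta$ and $\mu(\Sigma)\le Cth^d$. For the second, $a=C$ and $\mu(\Sigma)\le C\zeta^2th^d$.

Let $O_0=|I_\infty(0)|$. For $j\ge1$, let $O_j$ be the largest absolute increment of $I_\infty$ between a dyadic point of order $j$ in $[0,1)^{d+1}$ and its parent of order $j-1$. By (5),
$$\mathrm E\exp(2^{j+2}\lambda O_j)\le2\cdot2^{j(d+1)}\exp\big(C\lambda^2a^2\mu(\Sigma)\big).$$
By continuity, $\sup_q|I_\infty(q)|\le\sum_jO_j$. Hölder's inequality with weights $2^{-j-1}$ then gives
$$\mathrm E\exp\big(2\lambda\sup_q|I_\infty(q)|\big)\le C\exp(C\lambda^2\zeta^2th^d).$$
Doob's $L^2$ inequality for the submartingale $\exp(\lambda\sup_q|I_r(q)|)$ adds the supremum over $r$. The Cauchy–Schwarz inequality combines the two pieces. Only upper bounds on $\mu$ were used, which gives the last assertion. □

### 3.2. A functional law near the mode

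The next lemma is a variant of the results in [2, 5, 10]. We include a proof under (A2). Allow $k$ to be vector-valued, and put
$$a_t=\sqrt{2f_0mL},\qquad V_t^k(z)=S^k(t,\eta_t,h(t)z)/a_t .$$

**Lemma 3.2.** *With probability one:*

*i) for large $t$, $|V^k_t(z)|\le C(1+|z|)$ for all $z\in\mathbb R^d$;*

*ii) for locally uniform convergence, $(V^k_t)$ is relatively compact as $t\to\infty$, with limit set $k*\mathbb B=\{k*\alpha:\alpha\in\mathbb B\}$.*

*Proof.* i) Apply Lemma 3.1 with $\zeta=1$ and $\lambda$ of order $L/a_t$, which tends to $0$. For $j\in\mathbb Z^d$, the probability that $|S^k|$ exceeds $R(1+|j|)a_t$ somewhere on $\Delta_1(t,h,hj)$ is at most $C\exp\big((C-R(1+|j|))L\big)$. For large $R$, this is summable over $j$ and over $t=2^i$. The claim follows from (3), since $h$ and $a_t$ vary by bounded factors on $[t,2t]$.

ii) Let $V_t^*(z)=S^k(t,h,hz)/a_t$, and fix $R,\varepsilon>0$. By Lemma 3.1 with $\lambda=3L/(\varepsilon a_t)$, if $\zeta$ is small, the oscillation of $S^k$ on a given cell $\Delta_\zeta(t,h,x)$ exceeds $2\varepsilon a_t$ with probability $O(e^{-2L})$. This is summable along $t_i=(1+\zeta^2)^i$. Using (3) and i), and decreasing $\zeta$ if necessary, we obtain a.s. for large $i$
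$$|V^k_t(z)-V^*_{t_i}(z_0)|+|V^*_t(z)-V^*_{t_i}(z_0)|\le C\varepsilon \tag{6}$$
whenever $t\in[t_i,t_{i+1}]$, $|z|\le R$, $z_0\in\zeta\mathbb Z^d$ and $z\in z_0+[0,\zeta]^d$. Thus $(V^k_t)$ is asymptotically equicontinuous, hence relatively compact, and $V^k_t-V_t^*\to0$ locally uniformly.

Let $F\subset\mathbb R^d$ be finite. By (5),
$$\frac1L\ln\mathrm E\exp\Big(L\sum_{z\in F}\lambda_z\cdot V_t^*(z)\Big)\longrightarrow\frac14\int\Big(\sum_{z\in F}\lambda_z\cdot k(z-y)\Big)^2dy .$$
The limit is finite and differentiable. By the Gärtner–Ellis theorem [6, Th. 2.3.6], $V_t^*|_F$ satisfies the large deviation principle with speed $L$. The good rate function is the Legendre transform of the limit, namely
$$v\mapsto\inf\{\|\alpha\|_2^2:\ k*\alpha=v\text{ on }F\}.$$
Since $\sum_ie^{-(1+\gamma)L(t_i)}<\infty$ for every $\gamma>0$, the distance from $V^*_{t_i}|_F$ to $(k*\mathbb B)|_F$ tends to $0$ a.s. The set $k*\mathbb B$ is equicontinuous, and it is compact because $\mathbb B$ is weakly compact. By (6), it contains all limit points.

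Conversely, let $\|\alpha\|_2<1$. Choose $\gamma>0$ with $(1+\gamma)\|\alpha\|_2^2<1$, and put $T_j=\exp(j^{1+\gamma})$. As $T_{j-1}/T_j\to0$, the first bound of Lemma 3.1 shows that the contribution of $(0,T_{j-1}]$ to $V^*_{T_j}|_F$ tends to $0$ a.s. The contributions of the intervals $(T_{j-1},T_j]$ are independent and satisfy the same large deviation principle. By the second Borel–Cantelli lemma, they visit every neighbourhood of $(k*\alpha)|_F$ infinitely often. Equicontinuity shows that $k*\alpha$ is a.s. a limit point. Letting $\alpha$ run through a countable dense set completes the proof. □

### 3.3. Large and critical bandwidths

We prove Parts i) and ii) of Theorem 2.1. By (A4), $D^2\bar f_\eta\to D^2f$ uniformly on a small ball around $0$, and $\nabla\bar f_\eta(0)=o(\eta)$. For small $\eta$, the function $\bar f_\eta$ is therefore uniformly strongly concave on such a ball. Its maximizers tend to $0$, so there is only one, and it is $o(\eta)$.

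By (4), $z_t=\hat\theta_t/h$ maximizes $q_t+\kappa_tV_t^K$, where
$$q_t(z)=\frac{\bar f_{\eta_t}(hz)-\bar f_{\eta_t}(0)}{h^2},\qquad\kappa_t=\frac{a_t}{t\eta_t^dh^2}\sim\sqrt{\frac{2f_0L}{th^{d+4}}} .$$
Here $q_t(z)\to-\frac12z^\top Hz$ locally uniformly. Compare the values at $z_t$ and at $0$. Consistency and Lemma 3.2 i) give
$$c|z_t|^2\le o(1)|z_t|+C\kappa_t(1+|z_t|). \tag{7}$$

*Proof of Part i).* Here $\kappa_t\to0$, so $z_t\to0$ by (7). The gradient of the function in (4) vanishes at $\hat\theta_t$, and $\nabla\bar f_{\eta_t}$ vanishes at $\bar\theta_{N(t)}$. Therefore
$$(H+o(1))\,\frac{t\eta_t^{d+1}}{a_t}\,\big(\hat\theta_t-\bar\theta_{N(t)}\big)=V_t^{\nabla K}(z_t)=V_t^{\nabla K}(0)+o(1),$$
where the last step uses Lemma 3.2 ii) with $k=\nabla K$.

By the same lemma, $V_t^{\nabla K}(0)$ clusters on the image of $\mathbb B$ under $T:\alpha\mapsto(\nabla K*\alpha)(0)$. We have $TT^*=G$, and $G$ is nonsingular because $\int(v\cdot y)(v\cdot\nabla K(y))\,dy=-|v|^2$. The image is thus $\{v:v^\top G^{-1}v\le1\}$. Since $t\eta_t^{d+1}/a_t\sim\sqrt{th^{d+2}/(2f_0L)}$, the result follows. □

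*Proof of Part ii).* Now $\kappa_t\to\kappa$, and $(z_t)$ is bounded by (7). As $\mathbb B$ is invariant under translations, $z\in\mathcal C_\kappa$ if and only if $z$ maximizes
$$y\mapsto\kappa(K*\alpha)(y)-\tfrac12y^\top Hy \tag{8}$$
for some $\alpha\in\mathbb B$. By Lemma 3.2 ii), every limit point of $(z_t)$ has this property.

Conversely, let $(z,\alpha)$ satisfy (1), and let $0<\lambda<1$. Then $(\lambda z,\lambda\alpha)$ satisfies (1) with strict inequality for $y\ne0$. So $\lambda z$ is the *unique* maximizer of (8) for a translate $\alpha'$ of $\lambda\alpha$. Along a sequence on which $V_t^K\to K*\alpha'$, we get $z_t\to\lambda z$. The limit set is closed, so it contains $z$. Hence it equals $\mathcal C_\kappa$, which is therefore compact.

The set $\mathcal C_\kappa$ is convex because (1) is affine in $(z,\alpha)$. Finally, take $\alpha(y)=\kappa^{-1}y^\top Hz\,\mathbf 1_{\{|y|\le M+1\}}$. Then $\kappa(K*\alpha)(y)$ equals $y^\top Hz$ for $|y|\le1$, and it is $O(|z|)$ uniformly in $y$. For small $z$, it follows that $\alpha\in\mathbb B$ and that (1) holds. □

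### 3.4. Small bandwidths: exceedances of high levels

In Sections 3.4–3.6 we work under the assumptions of Theorem 2.3.

#### 3.4.1. Scales and levels

Define $\ell,\Lambda,\delta$ at time $t$ by replacing $(n,h_n)$ with $(t,h(t))$. Put
$$A=A_\delta,\qquad u=\sqrt{2(\ell+\Lambda)},\qquad w=u-\sqrt{2\ell}=\frac{2\Lambda}{u+\sqrt{2\ell}},\qquad\chi=\delta+u^{-2},$$
so that $\delta=\sigma w/\sqrt m$. For large $t$ we have $\ell\le\ln t$, and hence
$$L\le\Lambda\le3L,\qquad u^2=O(\ln t)=o(m),\qquad\Lambda\le uw\le2\Lambda,\qquad u^2\ln t=e^{\Lambda+o(\Lambda)}. \tag{9}$$
It follows that $u\chi\to0$ and $u^2\chi=o(\Lambda)$. Each of $h,u,w,\delta$ changes by a factor $1+o(1)$ when $t$ does.

The hypothesis $h^p=o(\delta)$ means that $h\|A^{-1}\|\to0$. In particular, $\delta^\beta h^{-d}\to\infty$. Since $\delta^\beta h^{-d}=(\sigma w)^\beta m^{-\beta/2}h^{-d}$ and $1/u\le w\le u$, we have
$$\ell^*:=\ln\big(\delta^\beta h^{-d}u^{d-1}\big)\to\infty,\qquad\ell^*=\ell+O(\ln u).$$

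A Gaussian approximation of the tails is too coarse when $m$ is close to $\ln t$. We define the levels through the exact cumulant function instead:
$$\Psi(s)=mf_0\int\varphi\Big(\frac{sK(y)}{\sigma\sqrt m}\Big)dy,\qquad J(b)=\sup_{s\ge0}\,\big(sb-\Psi(s)\big).$$
As $u=o(\sqrt m)$, $\Psi''\to1$ uniformly on $[0,Cu]$ for every $C$. Uniformly for $0\le b\le Cu$, the supremum is therefore attained at $s(b)=J'(b)=(1+o(1))b$, and $J(b)=(1+o(1))b^2/2$.

For real $y$, define $b_y\ge0$ by
$$J(b_y)=(\ell^*+y\Lambda)_+ .$$
Integrating $(J^{-1})'(v)=(1+o(1))/\sqrt{2v}$ gives, for fixed $y$ and $y'$,
$$b_y-b_{y'}=(1+o(1))\Big[\sqrt{2(\ell^*+y\Lambda)_+}-\sqrt{2(\ell^*+y'\Lambda)_+}\Big].$$
Replacing $\ell^*$ by $\ell$ changes the bracket by $o(w)$. Indeed, along sequences on which $\ell/\Lambda$ is bounded, $\ell^*-\ell=o(\Lambda)$ and $w\asymp\sqrt\Lambda$. Along sequences on which $\ell/\Lambda\to\infty$, both brackets equal $(y-y'+o(1))w$. Consequently
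$$b_1\sim u,\qquad b_1-b_0\sim w,\qquad|b_y-b_{y'}|\le\big(C\sqrt{|y-y'|}+o(1)\big)w\quad\text{for }y,y'\in[-1,2]. \tag{10}$$

#### 3.4.2. The lattice

Consider the lattice $(h/u)\mathbb Z^d$, and let $\Gamma=\Gamma_t$ be the set of its points with $Q(x)<32\delta$. The set $\{Q\le1\}$ is compact. For $r\ge1$, at most $Cr^\beta ue^{\ell^*}$ lattice points satisfy $Q\le r\delta$. For a fixed ball $B$, the number of lattice points in $AB$ is of exact order $ue^{\ell^*}$.

Rescale by $A_r^{-1}$ with $r=\max(\delta,Q(x))$, and use $h\|A^{-1}\|\to0$ and the uniform continuity of $Q$ on compact sets. This gives, uniformly for $|x'-x|\le Ch$,
$$Q(x')-Q(x)=o\big(\max(\delta,Q(x))\big). \tag{11}$$
In particular, $f=f_0(1+O(\delta))$ within distance $Ch$ of $\Gamma$.

For a lattice point $x$, write
$$Z_t(x)=\frac{S^K(t,h,x)}{\sigma\sqrt m}=\int g\,d(\Pi-\mu),\qquad g(r,y)=\frac{\mathbf 1_{\{r\le t\}}}{\sigma\sqrt m}\,K\Big(\frac{x-y}h\Big).$$
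Since $f\le f_0$ and $\varphi\ge0$, we always have $\int\varphi(sg)\,d\mu\le\Psi(s)$. For $0\le s\le Cu$, define the tilted probability
$$d\tilde{\mathrm P}=\exp\Big(sZ_t(x)-\int\varphi(sg)\,d\mu\Big)\,d\mathrm P. \tag{12}$$
Under $\tilde{\mathrm P}$, the process $\Pi$ is Poisson with intensity $e^{sg}\mu$. Note that $sg\to0$ uniformly.

#### 3.4.3. First and second moments

**Lemma 3.3.** *Uniformly for $x\in\Gamma$ and $cu\le b\le Cu$,*
$$\mathrm P(Z_t(x)\ge b)=u^{-1}e^{-J(b)+o(\Lambda)}.$$
*This remains true if the integral defining $Z_t(x)$ is restricted to times $r>t_0$, where $t_0=O(t/u^2)$.*

*Proof.* Take $s=s(b)$. The functions $\varphi(sg)$ and $g(e^{sg}-1)$ are nonnegative, so in both cases
$$\int\varphi(sg)\,d\mu=(1+O(\chi))\Psi(s)=\Psi(s)+o(\Lambda),$$
$$\int g(e^{sg}-1)\,d\mu=(1+O(\chi))\Psi'(s)=b+o(1).$$
Under $\tilde{\mathrm P}$, the variable $Z=Z_t(x)$ thus has mean $b+o(1)$, and its variance is $\int g^2e^{sg}d\mu=1+o(1)$.

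By the Berry–Esseen inequality for compound Poisson laws, the distribution function of $Z$ is within $C\int|g|^3e^{sg}d\mu$ of the normal one with the same mean and variance. This error is $O(m^{-1/2})=o(1/u)$. Hence $Z$ falls in any interval of length $1/u$ with $\tilde{\mathrm P}$-probability at most $C/u$, and in $[b,b+1/u]$ with probability at least $c/u$. As $s\asymp u$, the expectation in
$$\mathrm P(Z\ge b)=e^{-J(b)+o(\Lambda)}\,\tilde{\mathrm E}\big[e^{-s(Z-b)};\,Z\ge b\big]$$
is of exact order $1/u$. □

A union bound now gives, for each fixed $y>0$,
$$\mathrm P\big(\max_\Gamma Z_t\ge b_y\big)\le e^{-y\Lambda+o(\Lambda)}. \tag{13}$$

For lower bounds we thin the lattice. Let $B\subset\{Q<1\}$ be a closed ball. Split the lattice into residue classes modulo $\lceil\Lambda\rceil$, and keep the class with the most points in $AB$. This yields a set $\Gamma_t(B)\subset\Gamma_t\cap AB$ of $ue^{\ell^*+o(\Lambda)}$ points, at mutual distances at least $\Lambda h/u$. We also introduce the set of times
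$$\mathcal T_t=\big\{t(1+i\Lambda^2/u^2):\ i\in\mathbb Z,\ 0\le i\le u^2/\Lambda^3\big\}\subset[t,\,t(1+1/\Lambda)].$$

**Lemma 3.4.** *Fix $y\in\mathbb R$, and let $t\to\infty$ through values for which $\ell^*+y\Lambda\ge cu^2$. Let $\mathcal T$ be either $\{t\}$ or $\mathcal T_t$. Let $U$ be the number of pairs $(\tau,x)$ with $\tau\in\mathcal T$, $x\in\Gamma_\tau(B)$ and $Z_\tau(x)\ge b_y(\tau)$. Then, for large $t$,*
$$\mathrm EU=|\mathcal T|\,e^{-y\Lambda+o(\Lambda)},\qquad\operatorname{Var}U\le2\,\mathrm EU .$$
*This remains true if all integrals are restricted to times $r>t_0$, where $t_0=O(t/u^2)$.*

*Proof.* On $\mathcal T$, the quantities $\ell^*$ and $\Lambda$ vary by $o(1)$. By Lemma 3.3, each exceedance has probability $u^{-1}e^{-\ell^*-y\Lambda+o(\Lambda)}$. This gives $\mathrm EU$.

Consider distinct pairs $(\tau,x)$ and $(\tau',x')$, with integrands $g,g'$. If the supports of $g$ and $g'$ are disjoint, the two exceedances are independent. For a given $(\tau,x)$, this leaves at most $Cu^{d+2}=e^{O(\Lambda)}$ other pairs.

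For such a pair, let $s,s'\asymp u$ be the tilting parameters of the two levels. Near $0$ we have
$$\varphi\Big(\frac{v+v'}2\Big)\le\frac{\varphi(v)+\varphi(v')}2-\frac{(v-v')^2}{16}.$$
Apply Markov's inequality to $\exp\big(\frac12(sZ_\tau(x)+s'Z_{\tau'}(x'))\big)$ and use (5). The probability that both exceedances occur is at most
$$\exp\Big(-\ell^*-y\Lambda+o(1)-\frac1{16}\int(sg-s'g')^2d\mu\Big).$$

We claim that the last integral is at least $c\Lambda^2$. If $\tau<\tau'$, the times in $(\tau,\tau']$ alone contribute at least $cu^2(\tau'-\tau)/t\ge c\Lambda^2$. If $\tau=\tau'$, then $s=s'$, and $z=(x-x')/h(\tau)$ satisfies $c\Lambda/u\le|z|\le2M$. The identity $\int v\,[K(v+z)-K(v)]\,dv=-z$ and the Cauchy–Schwarz inequality on the ball of radius $3M$ give
$$\int[K(v+z)-K(v)]^2dv\ge c|z|^2,$$
which proves the claim in this case too.

The covariances therefore sum to at most $e^{O(\Lambda)-c\Lambda^2}\,\mathrm EU=o(\mathrm EU)$. □

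### 3.5. Small bandwidths: reduction to the lattice

For a lattice point $x$, let $\Delta(x)=\Delta_{1/u}(t,h,x)$. For $\pi=(t',\eta,x')\in\Delta(x)$, put
$$Z(\pi)=\frac{S^K(\pi)}{\sigma\sqrt m},\qquad W(\pi)=Z(\pi)-\frac{t'\eta^d}{\sigma\sqrt m}\big(f_0-\bar f_\eta(x')\big),$$
where $m=m(t)$. By (4), $\hat\theta_{t'}$ maximizes $W(t',\eta_{t'},\cdot)$.

On these cells, $t'\eta^d/(\sigma\sqrt m)\sim w/\delta$. By (A'4) and (11), there is $\rho>0$ such that, uniformly on $\Delta(x)$ for large $t$,
$$\begin{aligned}W&=Z-wQ(x)/\delta+o(w)&&\text{if }x\in\Gamma,\\ W&\le Z-wQ(x)/(2\delta)&&\text{if }x\notin\Gamma,\ |x|\le\rho.\end{aligned} \tag{14}$$
The lattice counterpart of $W$ is
$$Y_t(x)=Z_t(x)-wQ(x)/\delta .$$

**Lemma 3.5.** *Fix $0<\varepsilon<1/8$. Outside an event of probability $O(e^{-2\Lambda})$:*

*i) $\max_\Gamma Y_t\ge b_0-2\varepsilon w$;*

*ii) $W<b_0-w$ on $\Delta(x)$, for every lattice point $x\notin\Gamma$ with $|x|\le\rho$;*

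*iii) for every $x\in\Gamma$, either $Z<b_0-w$ on $\Delta(x)$, or $|Z-Z_t(x)|\le\varepsilon w$ on $\Delta(x)$.*

*Proof.* i) By (10), we may choose $\gamma\in(0,1/2)$ such that $b_0-b_{-2\gamma}\le\varepsilon w/2$ for large $t$. Let $B\subset\{Q<\varepsilon\}$ be a closed ball. We first show that, for large $t$,
$$\mathrm P\big(\max_{\Gamma\cap AB}Z_t<b_0-\varepsilon w\big)\le e^{-c_1\Lambda}, \tag{15}$$
where $c_1>0$ does not depend on $B$.

If $\ell^*>2\gamma\Lambda$, Lemma 3.4 applies with $y=-\gamma$ and $\mathcal T=\{t\}$. Chebyshev's inequality gives $\mathrm P(U=0)\le2/\mathrm EU\le e^{-\gamma\Lambda/2}$, and (15) follows.

If $\ell^*\le2\gamma\Lambda$, then $b_{-2\gamma}=0$, so $b_0-\varepsilon w\le-\varepsilon w/2$. In this case $w^2\ge c\Lambda$. At any single point, Lemma 3.1 gives $\mathrm P(Z_t(x)<-\varepsilon w/2)\le2e^{-c\varepsilon^2w^2}$, and (15) follows again.

Now take $\lceil2/c_1\rceil$ disjoint closed balls in $\{Q<\varepsilon\}$. Their images under $A$ are eventually more than $2Mh$ apart, so the corresponding events in (15) are independent. The probability that they all occur is at most $e^{-2\Lambda}$. This proves i).

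ii) Fix a lattice point $x$ and $0<s\le2u$, and use the tilt (12). Let $g_\pi$ be the integrand of $Z(\pi)$. For $\pi\in\Delta(x)$,
$$Z(\pi)-Z_t(x)=\int(g_\pi-g)\,d(\Pi-e^{sg}\mu)+D(\pi),\qquad D(\pi)=\int(g_\pi-g)(e^{sg}-1)\,d\mu .$$
Let $\omega$ be the supremum over $\Delta(x)$ of the modulus of the first integral. Lemma 3.1, with $\zeta=1/u$ and $\lambda=Ru/(\sigma\sqrt m)\to0$, shows that for every fixed $R$ and large $t$,
$$\tilde{\mathrm E}\,e^{Ru\omega}\le C_R. \tag{16}$$
Since $\int(g_\pi-g)^2d\mu\le C/u^2$, Taylor's formula for the convex function $\varphi$ gives
$$0\le\int\varphi(sg_\pi)\,d\mu-\int\varphi(sg)\,d\mu-sD(\pi)\le Cs^2/u^2. \tag{17}$$
Moreover, $\int\varphi(sg_\pi)\,d\mu\le(t'\eta^d/m)\Psi(s)\le\Psi(s)+C$. With (16) and the left inequality of (17), this yields
$$\mathrm E\exp\big(s\sup_{\Delta(x)}Z\big)\le\exp\Big(\int\varphi(sg)\,d\mu+s\sup_{\Delta(x)}D\Big)\,\tilde{\mathrm E}e^{s\omega}\le Ce^{\Psi(s)}. \tag{18}$$

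Take $s=s(b_1)\sim u$. For large $t$, we have $sw\ge\Lambda/2$ and $b_0-w\ge b_1-3w$. Suppose that ii) fails at a point $x$ with $2^j\delta\le Q(x)<2^{j+1}\delta$, where $j\ge5$. By (14), $\sup_{\Delta(x)}Z\ge b_1+(2^{j-1}-3)w$. By (18), the total probability of failure is at most
$$\sum_{j\ge5}C2^{j\beta}ue^{\ell^*}\exp\Big(-\ell^*-\Lambda-(2^{j-1}-3)\frac\Lambda2\Big)=O(e^{-2\Lambda}).$$

iii) Let $x\in\Gamma$ and $s=s(b_0)$. Both integrals in (17) equal $(1+O(\chi))\Psi(s)$, so $\sup|D|\le Cu\chi=o(w)$. If both alternatives fail at $x$, then $\omega\ge\varepsilon w/2$ and $Z_t(x)\ge b_0-2w-\omega$. By (12), (16) and (9), the probability of this event is at most
$$e^{\Psi(s)-sb_0+2sw}\;\tilde{\mathrm E}\big[e^{s\omega};\,\omega\ge\varepsilon w/2\big]\le C_{R+2}\exp\big(-\ell^*+8\Lambda-R\varepsilon\Lambda/2\big).$$
Since $|\Gamma|\le Cue^{\ell^*}$ and $u\le e^\Lambda$, it suffices to take $R$ large. □

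We record what the lemma says about the estimator. Suppose that i)–iii) hold at time $t$. Suppose also that $t$ is so large that (3) applies with $\zeta=1/u$, and that $|\hat\theta_{t'}|\le\rho/2$ for all $t'\ge t$. Let $t'\in[t,(1+u^{-2})t]$, and let $\hat x$ be the lattice point with $\hat\theta_{t'}\in\hat x+[0,h/u)^d$.

At a maximizer of $Y_t$ over $\Gamma$, the second alternative of iii) holds, by i). Hence (14) gives
$$W(t',\eta_{t'},\hat\theta_{t'})\ge\max_\Gamma Y_t-\varepsilon w-o(w)\ge b_0-w/2 .$$
By ii), $\hat x$ belongs to $\Gamma$. By (14), the first alternative of iii) fails at $\hat x$, so the second one holds. We conclude that
$$\hat x\in\Gamma,\qquad Y_t(\hat x)\ge\max_\Gamma Y_t-3\varepsilon w\ge b_0-5\varepsilon w. \tag{19}$$

### 3.6. Proof of Theorem 2.3

#### 3.6.1. Upper bound

Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/8)$. Starting from a large $t_1$, put $t_{j+1}=(1+u(t_j)^{-2})t_j$. Then $t_j\to\infty$.

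By (13) and Lemma 3.5, the probability that $\max_\Gamma Z_t\ge b_{1+\gamma}$, or that one of i)–iii) fails, is at most $e^{-(1+\gamma)\Lambda+o(\Lambda)}$. By (9), this is eventually at most $u^{-2}(\ln t)^{-1-\gamma/2}$. Furthermore,
$$\sum_j\frac1{u(t_j)^2(\ln t_j)^{1+\gamma/2}}\le C\int_{t_1}^\infty\frac{dt}{t(\ln t)^{1+\gamma/2}}<\infty .$$
So a.s., for $t=t_j$ with $j$ large and for all $t'\in[t_j,t_{j+1}]$, (19) gives
$$wQ(\hat x)/\delta=Z_t(\hat x)-Y_t(\hat x)\le b_{1+\gamma}-b_0+5\varepsilon w .$$
By (10) and (11),
$$\limsup_{t\to\infty}Q(\hat\theta_t)/\delta(t)\le1+C\sqrt\gamma+5\varepsilon\quad\text{a.s.}$$
Let $\gamma$ and $\varepsilon$ tend to $0$. Then $A^{-1}_{\delta(t)}\hat\theta_t$ is a.s. bounded as $t\to\infty$, and its limit points lie in $\{Q\le1\}$.

#### 3.6.2. Lower bound

Fix $\nu$ with $Q(\nu)<1$, and let $B_r$ be the closed ball with centre $\nu$ and radius $r$. Take $r>0$ and $\varepsilon\in(0,1/8)$ so small that $Q\le1-6\varepsilon$ on $B_r$. By (10), choose $\gamma\in(0,1/4)$ such that, for large $t$,
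$$b_{1-2\gamma}-b_\gamma\ge(1-\varepsilon)w .$$
Let $T_j=\exp(j^{1+\gamma})$. Then $T_{j-1}/T_j\le e^{-j^\gamma}=o(u(T_j)^{-2})$.

Let $U_j$ be the count of Lemma 3.4 for $t=T_j$, $\mathcal T=\mathcal T_{T_j}$, $B=B_r$ and $y=1-2\gamma$, with integrals restricted to times after $2T_{j-1}$. For large $j$, the $U_j$ depend on disjoint time intervals, so they are independent. As $|\mathcal T|\ge u^2/\Lambda^3$, (9) gives
$$\mathrm EU_j\ge\frac{e^{2\gamma\Lambda+o(\Lambda)}}{\ln T_j}\ge(\ln T_j)^{-1+\gamma}=j^{-1+\gamma^2}.$$
Also,
$$\mathrm P(U_j>0)\ge\frac{(\mathrm EU_j)^2}{\mathrm EU_j^2}\ge\frac{\mathrm EU_j}{\mathrm EU_j+2}.$$
Hence $\sum_j\mathrm P(U_j>0)=\infty$.

On $\{U_j>0\}$, let $(\tau,\xi)$ be the first pair counted by $U_j$, in some fixed order. Let $E_j$ be the event that $U_j>0$ and that both of the following hold:

(a) the contribution of $(0,2T_{j-1}]$ to $Z_\tau(\xi)$ is at least $-\varepsilon w(\tau)$;

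(b) $Z_\tau(x)<b_\gamma(\tau)$ for all $x\in\Gamma_\tau\setminus A_{\delta(\tau)}B_{3r}$.

Recall that $\delta(\tau)\sim\delta(T_j)$ and $h\|A^{-1}\|\to0$. For large $j$, the variables $U_j,\tau,\xi$ are therefore determined by the restriction of $\Pi$ to
$$(2T_{j-1},2T_j]\times A_{\delta(T_j)}B_{2r}.$$
For each fixed value of $(\tau,\xi)$, the variables in (a) and (b) are independent of this restriction. The one in (a) is centred, with variance $O(T_{j-1}/T_j)=o(w^2)$. The probability that (b) fails tends to $0$ by (13). Thus $\mathrm P(E_j\mid U_j>0)\to1$.

Put $\Sigma_n=\sum_{j\le n}\mathrm P(U_j>0)$. By independence, $\Sigma_n^{-1}\sum_{j\le n}\mathbf 1_{\{U_j>0\}}\to1$ in probability. By the previous paragraph, $\Sigma_n^{-1}\sum_{j\le n}\mathbf 1_{\{U_j>0\}\setminus E_j}\to0$ in mean. So the nondecreasing sequence $\sum_{j\le n}\mathbf 1_{E_j}$ tends to infinity in probability, and hence almost surely.

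By (9),
$$\sum_j\sum_{t\in\mathcal T_{T_j}}e^{-2\Lambda(t)}\le C\sum_j(\ln T_j)^{-3/2}<\infty .$$
So a.s. (19) holds at every time of $\mathcal T_{T_j}$ for large $j$. On $E_j$, with all quantities evaluated at $\tau$,
$$Y_\tau(\xi)\ge b_{1-2\gamma}-\varepsilon w-(1-6\varepsilon)w\ge b_\gamma+4\varepsilon w .$$
Then (19), with $t=t'=\tau$, gives $Z_\tau(\hat x)\ge Y_\tau(\hat x)>b_\gamma$. By (b), $\hat x\in A_{\delta(\tau)}B_{3r}$.

Since $A_{\delta(\tau)}^{-1}(\hat\theta_\tau-\hat x)\to0$, the family $A_{\delta(t)}^{-1}\hat\theta_t$ has a.s. a limit point in $B_{3r}$. Let $r\to0$ along a sequence, and let $\nu$ run through a countable dense subset of $\{Q<1\}$. By homogeneity, the closure of $\{Q<1\}$ is $\{Q\le1\}$. This identifies the limit set. The last assertion of the theorem follows from (A'4). □

### 3.7. Proof of Theorem 2.1 iii) and of Corollary 2.2

Under (A4), condition (A'4) holds with $Q(x)=\frac12x^\top Hx$ and all $p_i=2$. Then $\beta=d/2$, $A_\delta=\sqrt\delta\,I$, and the two definitions of $\ell_n$ agree. Put $x_n=nh_n^{d+4}$. By (2),
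$$\frac{h_n^4}{\delta_n^2}\le C\,\frac{x_n(\ell_n+\Lambda_n)}{\Lambda_n^2}\le C\,\frac{x_n\ln_+(1/x_n)}{\Lambda_n^2}+C\,\frac{x_n}{\ln\ln n}\longrightarrow0,$$
because $x\ln_+(1/x)$ is bounded. Theorem 2.3 therefore applies, and it gives Part iii) of Theorem 2.1.

In Corollary 2.2 i), $\ell_n$ is constant, so $\delta_n\sim\sigma\sqrt{2\ln\ln n/(nh_n^d)}$. In Corollary 2.2 ii), $\ell_n\sim\frac d4(a(d+4)-1)\ln n$ and $\Lambda_n\sim2\ln\ln n$, so
$$\delta_n\sim\frac{\sigma\Lambda_n}{\sqrt{2nh_n^d\ell_n}}\sim\frac{2\sqrt2\,\sigma\ln\ln n}{\sqrt{d\,(a(d+4)-1)\,nh_n^d\ln n}} .$$
Both assertions follow. □
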